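\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}\def\bd{{\mathbf d}}
\def\ba{{\mathbf a}}\def\bc{{\mathbf c}}\def\bq{{\mathbf q}}
\def\one{{\mathbf 1}}\def\E{{\mathbb E}}\def\ee{{\mathrm e}}

\begin{document}

\title{Line Search and Exact Minimization in Bregman Coordinate Descent:
Tight Logarithmic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{randomized Bregman coordinate descent} (RBCD) method of Gao, Lu,
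Liu and Chu uses a constant stepsize and solves a convex composite problem with
$n$ relatively smooth blocks in $\bigo{n\varepsilon^{-1}}$ iterations. We ask
what happens when each iteration works harder, by running a line search or by
minimizing exactly over the selected block. With Lipschitz gradients, or with a
single block, the rate is preserved. We show that in general the complexity
becomes exponential, and we determine it. If $\varepsilon$ is measured relative
to the Bregman radius of the initial level set, exact block minimization needs
$n^{\Theta(1/\varepsilon)}$ iterations in the worst case. The lower bound holds
for every rule of selecting blocks. For fixed $n\ge2$, RBCD with the usual
backtracking line search needs $2^{\Theta(1/\varepsilon)}$ iterations, and so
does the cyclic method with a constant stepsize. The hard instances use the
Boltzmann--Shannon entropy on a box. The upper bounds hold for all reference
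functions. They follow from a new inequality that bounds the optimality gap of
a point by the progress available in single blocks.
\end{abstract}

\section{Introduction}
We study the convex composite problem
\begin{align}
\mathop{\text{minimize}}_{\x}\;F(\x)\equiv f(\x)+r(\x),\qquad
r(\x)=\sum_{i=1}^n r_i(\x_i),\label{problem}
\end{align}
in which $f$ is differentiable and $\x$ consists of $n\ge2$ blocks $\x_i$.

\textit{Coordinate descent} (CD) methods change one block per iteration. Their
classical analysis \cite{nesterov,rt,bt,hong} needs Lipschitz-continuous partial
gradients. \textit{Relative smoothness} \cite{bdx,bbt,lfn} removes this need by
comparing the curvature of $f$ with that of a reference function. Following
Hanzely and Richt\'arik \cite{hr}, Gao, Lu, Liu and Chu \cite{gao} imposed this
condition block by block. They proved that their RBCD method, run with a
constant stepsize, has expected error $\bigo{n/k}$ after $k$ iterations.

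In \cite[Section~III]{gao}, a line search is mentioned as another way to choose
the stepsize, and is set aside because it makes each iteration more expensive.
\emph{Is that its only cost?} One would expect so. A line search takes steps at
least as long as the constant one, up to a fixed factor, and exact minimization
over a block decreases $F$ at least as much as any step. Both keep the
$\bigo{1/k}$ rate when the gradients are Lipschitz. Both also keep it under
relative smoothness when $n=1$.

We show that for $n\ge2$ the rate drops to $1/\log k$, and no further; see
Table~\ref{tab}. In the Lipschitz setting, a point that is far from optimal
always has a block in which $F$ can be decreased substantially. Under relative
smoothness the available decrease can be exponentially small. RBCD is not
affected, because it also makes progress in the Bregman distance to the
solution. That progress appears only on average over the blocks, with weights
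fixed in advance, and a stepsize that depends on the current point can destroy
it.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Block update & Block selection & Lipschitz gradients & Relative smoothness\\ \hline
Constant stepsize & Randomized & $\bigo{nR/k}$ & $\bigo{nR/k}$ \cite{hr,gao}\\ \hline
Exact minimization & Randomized or greedy & $\bigo{nR/k}$ &
 $\Theta(R\log n/\log k)$, \textbf{this paper}\\ \hline
Backtracking & Randomized & $\bigo{nR/k}$ &
 $\Theta_n(R/\log k)$, \textbf{this paper}\\ \hline
Constant stepsize & Cyclic & $\mathcal O_n(R/k)$ &
 $\Theta_n(R/\log k)$, \textbf{this paper}\\ \hline
\end{tabular}
\caption{Worst-case error after $k\ge n$ iterations, with $R$ as in
Assumption~\ref{ass:R}. A subscript $n$ allows constants depending on $n$.
The Lipschitz rates follow from the level-set analyses in
\cite{nesterov,rt,bt,hong}.}
\label{tab}
\end{table}

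Cyclic, greedy and backtracking variants of Bregman CD have been analyzed for
nonconvex problems \cite{ahookhosh,gao2,hien}. Those results concern
stationarity, or use a Kurdyka--{\L}ojasiewicz property together with local
Lipschitz constants. We know of no earlier rate for the objective error of these
variants under convexity and block relative smoothness alone. Tseng \cite{tseng}
gave conditions under which a blockwise minimizer is stationary, and our
Theorem~\ref{thm:local} is a quantitative result of that kind. Among lower
bounds, Sun and Ye \cite{sunye} found a gap of order $n^2$ between cyclic and
randomized CD on quadratics, and \cite{dragomir,aguirre} show that full-gradient
methods cannot beat $1/k$ under relative smoothness. Chen, Li and So \cite{cls}
observed that Bregman methods can stall when started near the boundary. Our
examples also stall near the boundary. The new feature is that they stall for a
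time exponential in the Bregman distance to the solution, whereas RBCD leaves in
linear time. Our contributions are the following.
\begin{enumerate}
\item If the best single-block decreases at $\x$ sum to $\delta$, we show that
$F(\x)-F^*=\bigo{R\log n/\log(R/\delta)}$, for arbitrary reference functions.
\item We deduce the rate $\bigo{R\log n/\log k}$ for exact minimization, for
backtracking, and for the cyclic method. Under relative strong convexity, exact
minimization converges linearly.
\item We match this rate in both $n$ and $k$ for exact minimization, whatever
the order of the blocks.
\item We match it in $k$ for backtracking and for the cyclic method, using a
problem in four variables.
\end{enumerate}

\section{Preliminaries}
\textbf{Notation}. We write $(\z,\x_{-i})$ for $\x$ with its $i$-th block
replaced by $\z$. The Bregman distance of a differentiable function $h$ is
$D_h(\y,\x)=h(\y)-h(\x)-\inn{\nabla h(\x)}{\y-\x}$. For strictly convex $h$, the
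symmetry coefficient is $\theta(h)=\inf_{\x\ne\y}D_h(\x,\y)/D_h(\y,\x)\in[0,1]$.
\emph{The entropy} is the function $\sum_jx_j\log x_j$, for which $\theta=0$.
Logarithms are natural.

\textbf{Problem Formulation}. Let $\mathcal C=\mathcal C_1\times\dots\times
\mathcal C_n$ be a product of open convex sets. We consider \eqref{problem} on
$\mathcal C$ in the convex setting of \cite{gao}. Closed constraints are
included in $r$.
\begin{assump}\label{ass:basic}
(i) $f$ is convex and differentiable on $\mathcal C$, and each $r_i$ is proper,
lower semicontinuous and convex.
(ii) For each $i$ there are a differentiable strictly convex $h_i$ on
$\mathcal C_i$ and $L_i>0$ such that $L_ih_i-f(\cdot,\x_{-i})$ is convex for
every $\x\in\mathcal C$.
(iii) $F$ attains its minimum $F^*$ at some $\x^*\in\mathcal C$, and the block
subproblems below have solutions in $\mathcal C_i$.
\end{assump}
Put $\theta_i=\theta(h_i)$ and
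\begin{align*}
H(\x)=\sum_{i=1}^nL_ih_i(\x_i),\qquad D_i=L_iD_{h_i},\qquad
J_i(\y,\z)=D_i(\y,\z)+D_i(\z,\y).
\end{align*}
We denote by $\mu\ge0$ a constant for which $f-\mu H$ is convex. The value
$\mu=0$ is always allowed, and $\mu>0$ is relative strong convexity. Sublinear
rates are stated in terms of the following constant.
\begin{assump}\label{ass:R}
The initial point $\x^0\in\mathcal C$ satisfies $F(\x^0)-F^*\le R$, and
$D_H(\x^*,\x)\le R$ whenever $F(\x)\le F(\x^0)$.
\end{assump}

\section{Bregman Coordinate Descent with Three Update Rules}
A \emph{Bregman step} of size $\alpha$ on block $i$ replaces $\x$ by
$\x^+=(\x_i^+,\x_{-i})$, where
\begin{align}
\x_i^+=\argmin_{\z}\;\phi(\z)+\frac1\alpha D_{h_i}(\z,\x_i),\qquad
\phi(\z)=\inn{\nabla_if(\x)}{\z-\x_i}+r_i(\z)-r_i(\x_i).\label{eq:step}
\end{align}
The usual line search accepts this step if
\begin{align}
D_f(\x^+,\x)\le\frac1\alpha D_{h_i}(\x_i^+,\x_i).\label{eq:test}
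\end{align}
Algorithm~\ref{alg} lists the rules that we compare. Rule (B) has parameters
$\omega\in(0,1)$ and $\bar\alpha_i\ge1/L_i$. Every $\alpha\le1/L_i$ passes
\eqref{eq:test}, so rule (B) only tries stepsizes $\alpha\ge\omega/L_i$.

\begin{algorithm}[h]
\caption{Bregman (Block) Coordinate Descent.}\label{alg}
\For{$k=0,1,\dots$}{
Select a block $i=i_k$ and obtain $\x^{k+1}$ from $\x^k$ by the chosen rule:\\
(C) \emph{Constant}: a Bregman step of size $(1+\theta_i)/(2L_i)$\\
(B) \emph{Backtracking}: a Bregman step whose size is the first of
$\bar\alpha_i,\omega\bar\alpha_i,\omega^2\bar\alpha_i,\dots$ to pass
\eqref{eq:test}\\
(E) \emph{Exact}: replace $\x_i^k$ by a minimizer of $F(\cdot,\x^k_{-i})$
}
\end{algorithm}

The selection is \emph{randomized} if the $i_k$ are independent and uniform. It
is \emph{greedy} if $i_k$ gives the largest decrease of $F$. The RBCD method is
rule (C) with randomized selection. We use the following standard estimates;
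compare \cite[Lemmas~2 and~4]{gao}.

\begin{lemma}\label{lem:step}
If a Bregman step passes \eqref{eq:test}, then for all $\z\in\mathcal C_i$,
\begin{align}
D_i(\z,\x_i^+)\le D_i(\z,\x_i)+\alpha L_i\big[\phi(\z)+F(\x)-F(\x^+)\big].
\label{eq:one}
\end{align}
In particular $F(\x^+)\le F(\x)$. Under rule (C), we also have
$J_i(\x_i^+,\x_i)\le2[F(\x)-F(\x^+)]$.
\end{lemma}

For RBCD, with constant stepsizes $\alpha_i$, let
$V=F-F^*+\sum_iD_i(\x_i^*,\x_i)/(\alpha_iL_i)$. Taking $\z=\x_i^*$ in
\eqref{eq:one} shows that one iteration decreases $V$ by at least $(F-F^*)/n$ in
expectation. This is the argument of \cite{gao}, and it gives the benchmark
\begin{align}
\E[F(\x^k)-F^*]\le 3nR/k.\label{eq:rbcd}
\end{align}

\section{Convergence Analyses}
\subsection{From blockwise progress to global optimality}
The next theorem replaces the potential $V$. It does not refer to any algorithm.

\begin{theorem}\label{thm:local}
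Let Assumption~\ref{ass:basic} hold, let $\x,\bu\in\mathcal C$ have finite
objective values, and let $m\ge1$ be an integer. Put
$\z_i=\x_i+n^{-m}(\bu_i-\x_i)$ and $\gamma_i=F(\x)-F(\z_i,\x_{-i})$. Then
\begin{align}
F(\x)-F(\bu)\le n^m\sum_{i=1}^n\gamma_i
+\max\Big\{\frac{\ee}{m}-\mu,\,0\Big\}D_H(\bu,\x).\label{eq:local}
\end{align}
\end{theorem}

The proof compares moving one block with moving all blocks, at $m$ different
scales. A discrepancy at one scale uses up a part of $D_H(\bu,\x)$, and
different scales use different parts.

Let $\delta(\x)=\sum_i[F(\x)-\min_{\z}F(\z,\x_{-i})]$. If $F(\x)\le F(\x^0)$ and
$0<\delta(\x)\le R/2$, then optimizing $m$ gives
\begin{align*}
F(\x)-F^*=\mathcal O\Big(\frac{R\log n}{\log(R/\delta(\x))}\Big).
\end{align*}
The corresponding bound for Lipschitz gradients is
$\bigo{\sqrt{R\,\delta(\x)}}$.

\subsection{Exact minimization and backtracking}
\begin{theorem}\label{thm:upper}
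Let Assumptions~\ref{ass:basic} and~\ref{ass:R} hold, and let $k,m\ge1$ be
integers.
\begin{itemize}
\item[(i)] Rule (E) with randomized or greedy selection satisfies
\[\E[F(\x^k)-F^*]\le\frac{\ee R}{m}+\frac{n^{m+1}R}{k}.\]
\item[(ii)] Rule (B) with randomized selection satisfies
\[\E[F(\x^k)-F^*]\le\frac{4R}{m}+\frac{n^{5m/\omega}R}{k}.\]
\item[(iii)] If $\mu>0$, then even without Assumption~\ref{ass:R} the methods in
(i) satisfy
\[\E[F(\x^k)-F^*]\le\big(1-n^{-1-\lceil\ee/\mu\rceil}\big)^k\,[F(\x^0)-F^*].\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:mu}
Any bound on the one-step contraction in (iii) must be exponential in $1/\mu$.
Take scalar blocks, the entropy, $L_i=1$, $\mu\in(0,1)$, $S=\sum_ix_i$, and
\[f(\x)=\sum_ix_i\log x_i-(1-\mu)S\log S+\tfrac12(1-\mu)S\log n,\]
constrained to $[\tau,1]^n$. At $\x=\tau\one$, as $\tau\to0$, we have
$F(\x)-F(\one)\to\frac12(1-\mu)n\log n$, while the best decrease in one block
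tends to $(\mu/\ee)\,n^{-(1-\mu)/(2\mu)}$.
\end{remark}

\subsection{Cyclic selection}
For deterministic orders we need to know how much one block disturbs another.
Although no gradient is Lipschitz, function values obey a Cauchy--Schwarz
inequality.

\begin{lemma}\label{lem:mixed}
Let $\bu$ and $\bv$ be supported on different blocks $i$ and $j$, and let
$\x,\x+\bu,\x+\bv\in\mathcal C$. Then
\[|f(\x+\bu+\bv)-f(\x+\bu)-f(\x+\bv)+f(\x)|^2\le
J_i(\x_i+\bu_i,\x_i)\,J_j(\x_j+\bv_j,\x_j).\]
\end{lemma}

\begin{theorem}\label{thm:cyclic}
Let Assumptions~\ref{ass:basic} and~\ref{ass:R} hold. Suppose that rule (C) is
used and that every $B$ consecutive indices include all blocks. Then for all
integers $k,m\ge1$,
\[F(\x^k)-F^*\le\frac{6R}{m}+\frac{5B^2m^3n^{m+1}R}{k}.\]
\end{theorem}

For the cyclic order, $B=n$ and $B^2m^3n^{m+1}\le n^{6m}$. Thus each of our
sublinear bounds has the form $\bigo{R/m+n^{cm}R/k}$, with $c=2$, $5/\omega$ or
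$6$. We choose $m=\lfloor\log k/(2c\log n)\rfloor$ if this is positive, and use
the trivial bound $R$ otherwise. This gives the following rate.

\begin{corollary}\label{cor}
For $k\ge2$, the methods of Theorem~\ref{thm:upper} and the cyclic method with
rule (C) have expected error $\bigo{R\log n/\log k}$. The constant is absolute,
apart from a factor $1/\omega$ for rule (B).
\end{corollary}

\section{Lower Bounds}
In both constructions, $\mathcal C_i=(0,3)^2$, $h_i$ is the entropy, and $r$ is
the indicator of a closed box. One coordinate of each block starts at a small
lower bound $\tau$. These coordinates must grow if the error is to become small.
The other coordinates move slowly, and they hold the first ones down for as long
as they move.

\subsection{Exact minimization}
Fix $k\ge n$, and set $K=3\log(4n)$, $\sigma=(4Kk)^{-2}$ and
$\tau=\sigma/(4n^2)$. The blocks are $\x_i=(a_i,c_i)\in[\tau,2]\times[1,2]$. Let
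$\Phi(\y)=\sum_iy_i\log(y_i/\sum_jy_j)$, let $\mathcal S$ be the probability
simplex in $\mathbf R^n$, and define
\begin{align}
f(\ba,\bc)=\min_{\bq\in\mathcal S}\Big\{\Phi(\ba+\sigma\bq)
+\sigma\log\sum_i\exp\Big(\frac{c_i}{\sqrt\sigma}-Kq_i\Big)\Big\}
+\frac14\sum_ia_i-\frac{2\sqrt\sigma}{3}\sum_ic_i.\label{eq:fE}
\end{align}

\begin{theorem}\label{thm:exact}
With initial point $(\ba,\bc)=(\tau\one,\one)$, this problem satisfies
Assumptions~\ref{ass:basic} and~\ref{ass:R} with $L_i=1$ and
$R=\bigo{n\log k}$. Under rule (E), for every sequence of blocks and every
choice of block minimizers,
\[F(\x^k)-F^*\ge\tfrac12\,n\log n=\Omega\Big(\frac{R\log n}{\log k}\Big).\]
The implied constants are absolute.
\end{theorem}

By \eqref{eq:rbcd}, RBCD reaches a smaller expected error on the same problem
within $\bigo{n\log k}$ iterations. Theorem~\ref{thm:exact} also shows that
Theorem~\ref{thm:local} is of the right order, since a better inequality would
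improve Theorem~\ref{thm:upper}(i).

\subsection{Backtracking and cyclic selection}
\begin{theorem}\label{thm:ls}
Let $n=2$ and $\omega\in(0,1)$. There are constants $L$ and $C$, depending only
on $\omega$, with the following property. For every $k\ge2$ there is a problem
of the above form, with $L_1=L_2=L$, that satisfies Assumptions~\ref{ass:basic}
and~\ref{ass:R} with $R=C\log k$ for every feasible initial point, and such
that:
\begin{itemize}
\item[(i)] From a suitable initial point, rule (B) with $\bar\alpha_i=18/L$ and
randomized selection has $F(\x^k)-F^*\ge1$ with probability at least $1/2$.
\item[(ii)] From a suitable initial point, rule (C) with cyclic selection has
$F(\x^k)-F^*\ge1$.
\end{itemize}
\end{theorem}

In both cases the expected error is $\Omega(R/\log k)$. Multiplying $f$ by a
constant adapts the example to any prescribed trial stepsize. Adding blocks on
which $f$ does not depend extends it to every $n\ge2$. In (i), the line search
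accepts the full step whenever the small coordinate is being pushed down, and it
backtracks at a fixed fraction of the iterations in which that coordinate is
being pushed up.

\begin{remark}\label{rem:safe}
The loss is avoided if each search on a block starts from the last stepsize
accepted on that block, so that stepsizes never increase. Take $\z=\x_i^*$ in
\eqref{eq:one} and divide by $\alpha L_i$. By summation by parts, the distance
terms of each block add up to at most $R/\omega$. Also, the conditional
expectation of $-\phi(\x_i^*)$ is at least $(F(\x)-F^*)/n$. Hence
$\E[F(\x^k)-F^*]\le n(1+n/\omega)R/k$.
\end{remark}

\section{Conclusion}
Under block relative smoothness, replacing the constant stepsize of RBCD by a
restarted line search or by exact minimization changes the worst-case rate from
$1/k$ to $1/\log k$. So does replacing the random order by the cyclic one. The
logarithmic rate holds for all reference functions, because blockwise progress
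always controls the optimality gap. Three points remain open. The factor
$\log n$ is shown to be necessary only for exact minimization.
Remark~\ref{rem:mu} concerns one iteration and not a whole run. Finally, the
problems in Theorems~\ref{thm:exact} and~\ref{thm:ls} have two coordinates per
block, so they do not settle the case of scalar blocks.

\appendix
\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
The three-point inequality \cite[Lemma~3.2]{ct} for \eqref{eq:step} states that
\begin{align}
\alpha\phi(\z)+D_{h_i}(\z,\x_i)\ge
\alpha\phi(\x_i^+)+D_{h_i}(\x_i^+,\x_i)+D_{h_i}(\z,\x_i^+).\label{eq:three}
\end{align}
Since $F(\x^+)-F(\x)=\phi(\x_i^+)+D_f(\x^+,\x)$, combining \eqref{eq:three} with
\eqref{eq:test} gives \eqref{eq:one}. Descent is the case $\z=\x_i$.

Under rule (C), write $J=J_i(\x_i^+,\x_i)$. Taking $\z=\x_i$ in \eqref{eq:three}
gives $-\phi(\x_i^+)\ge2J/(1+\theta_i)$. Moreover,
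$D_f(\x^+,\x)\le D_i(\x_i^+,\x_i)\le J/(1+\theta_i)$. So
$F(\x)-F(\x^+)\ge J/(1+\theta_i)\ge J/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Let $g=f-\mu H$. Then $g$ is convex, and $H-g$ is convex in each block
separately. Let $\bd=\bu-\x$, and let $\bd^i$ agree with $\bd$ on block $i$ and
vanish elsewhere. For $t\in(0,1]$ define
\[A(t)=\frac1t\sum_i\big[g(\x+t\bd^i)-g(\x)\big],\qquad
G(t)=\frac1tD_H(\x+t\bd,\x).\]
Both functions are nondecreasing, by convexity. We claim that
\begin{align}
A(t)\le g(\bu)-g(\x)+\ee\,[G(t)-G(t/n)].\label{eq:scale}
\end{align}

Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $1/n$. The
random point $X=\x+t\sum_i\xi_i\bd^i$ lies in $\mathcal C$ and has mean
$\y=\x+(t/n)\bd$. Its blocks are independent, so Jensen's inequality applies to
$H-g$ one block at a time. Together with the separability of $H$, this gives
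\begin{align}
\E D_g(X,\y)=\E g(X)-g(\y)\le\E H(X)-H(\y)=\frac tn[G(t)-G(t/n)].\label{eq:up}
\end{align}
On the other hand, $D_g\ge0$. For each $i$, the event that only $\xi_i$ is
nonzero has probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{\ee n}$. The points
$\x+t\bd^i$ have average $\y$, so the gradient terms cancel and
\begin{align}
\E D_g(X,\y)\ge\frac1{\ee n}\sum_iD_g(\x+t\bd^i,\y)
=\frac1{\ee n}\Big[\sum_ig(\x+t\bd^i)-ng(\y)\Big].\label{eq:low}
\end{align}
Convexity gives $ng(\y)\le ng(\x)+t[g(\bu)-g(\x)]$. With \eqref{eq:up} and
\eqref{eq:low}, this proves \eqref{eq:scale}.

Now let $t=n^{-m}$ and $W=G(1)-G(t)\in[0,D_H(\bu,\x)]$. Averaging
\eqref{eq:scale} over the scales $1,n^{-1},\dots,n^{1-m}$ and using the
monotonicity of $A$, we get
\[A(t)\le g(\bu)-g(\x)+\ee W/m.\]
By the separability of $H$ and $r$ and the convexity of $r$,
\[\frac1t\sum_i[H(\x+t\bd^i)-H(\x)]=H(\bu)-H(\x)-W,\qquad
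\frac1t\sum_i[r(\x+t\bd^i)-r(\x)]\le r(\bu)-r(\x).\]
Since $F=g+\mu H+r$, these three relations give
$-\frac1t\sum_i\gamma_i\le F(\bu)-F(\x)+(\ee/m-\mu)W$, which implies
\eqref{eq:local}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We apply Theorem~\ref{thm:local} with $\x=\x^j$ and $\bu=\x^*$. All rules are
monotone, so $D_H(\x^*,\x^j)\le R$ under Assumption~\ref{ass:R}.

(i) and (iii). We have $\sum_i\gamma_i\le\delta(\x^j)$, and the expected decrease
at iteration $j$ is at least $\delta(\x^j)/n$. Hence
\[F(\x^j)-F^*\le n^{m+1}\E[F(\x^j)-F(\x^{j+1})\mid\x^j]
+\max\{\ee/m-\mu,0\}D_H(\x^*,\x^j).\]
Averaging over $j<k$ and using monotonicity proves (i). For
$m=\lceil\ee/\mu\rceil$ the last term vanishes, which proves (iii).

(ii). Let $T=\lceil m/\omega\rceil$. Let $\delta_i$ be the decrease of $F$
produced by $T$ consecutive updates of block $i$ from $\x^j$. In each of these
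updates, convexity and monotonicity bound the bracket in \eqref{eq:one}, at
$\z=\z_i$, by $\delta_i-\gamma_i$. The factors $\alpha L_i$ sum to at least
$\omega T\ge m$. Summing \eqref{eq:one} therefore gives
\[\gamma_i\le\delta_i+\frac{D_i(\z_i,\x_i^j)}m
\le\delta_i+\frac{n^{-m}D_i(\x_i^*,\x_i^j)}m,\]
where the last step uses the convexity of $D_i$ in its first argument. By
\eqref{eq:local},
\[F(\x^j)-F^*\le n^m\sum_i\delta_i+\frac{(\ee+1)R}{m}.\]
For each $i$, the next $T$ indices all equal $i$ with probability $n^{-T}$, and
these events are disjoint. Thus
$\sum_i\delta_i\le n^T\E[F(\x^j)-F(\x^{j+T})\mid\x^j]$. Since
$\sum_{j<k}[F(\x^j)-F(\x^{j+T})]\le TR$, averaging over $j<k$ gives the bound
$4R/m+Tn^{m+T}R/k$. Finally, $Tn^{m+T}\le n^{m+2T}\le n^{5m/\omega}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mixed}}
\begin{proof}
Suppose first that all functions are twice continuously differentiable. The
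mixed difference equals
$\int_0^1\!\int_0^1\bu^\top\nabla^2f(\x+s\bu+t\bv)\bv\,ds\,dt$. Put
\[U(s)=L_i\bu_i^\top\nabla^2h_i(\x_i+s\bu_i)\bu_i,\qquad
V(t)=L_j\bv_j^\top\nabla^2h_j(\x_j+t\bv_j)\bv_j.\]
Since $\nabla^2f\succeq0$, Assumption~\ref{ass:basic}(ii) bounds the absolute
value of the integrand by $\sqrt{U(s)V(t)}$. The integrals of $U$ and $V$ over
$[0,1]$ are the two factors in the statement, so the Cauchy--Schwarz inequality
gives the claim.

In general, convolve $f$ with a product of mollifiers, one for each block, and
convolve $h_i$ with the $i$-th factor. This preserves convexity and
Assumption~\ref{ass:basic}(ii) near the rectangle in question. Differentiable
convex functions are continuously differentiable, so values and gradients
converge as the mollifiers shrink.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyclic}}
\begin{proof}
Consider the window of iterations $l=j,\dots,j+Bm-1$, and write $\bar\x=\x^j$.
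Put
\[\epsilon_l=F(\x^l)-F(\x^{l+1}),\qquad\epsilon=\sum_l\epsilon_l,\qquad
\rho=\sqrt{2Bm\epsilon},\qquad J^l=J_{i_l}(\x_{i_l}^{l+1},\x_{i_l}^l).\]
Lemma~\ref{lem:step} gives $\sum_l\sqrt{J^l}\le\rho$. Fix a block $i$. Summing
Lemma~\ref{lem:mixed} over the updates of the other blocks shows that, for all
$\y,\y'\in\mathcal C_i$ and all $l$ in the window,
\begin{align}
\big|[f(\y',\x^l_{-i})-f(\y,\x^l_{-i})]
-[f(\y',\bar\x_{-i})-f(\y,\bar\x_{-i})]\big|
\le\rho\sqrt{J_i(\y',\y)}.\label{eq:freeze}
\end{align}
Let $\z_i$ and $\gamma_i$ be as in Theorem~\ref{thm:local} for $\x=\bar\x$ and
$\bu=\x^*$. Put $\bar F=F(\cdot,\bar\x_{-i})$ and $E_l=D_i(\z_i,\x_i^l)$.

Let $l$ be an iteration with $i_l=i$, and let $\y$ be the midpoint of $\x_i^l$
and $\z_i$. The function $\eta(s)=D_i(\x_i^l+s(\z_i-\x_i^l),\x_i^l)$ is convex
and nonnegative, so $J_i(\y,\x_i^l)=\frac12\eta'(\frac12)\le\eta(1)=E_l$. Using
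convexity, then \eqref{eq:freeze}, then convexity again, we obtain
\begin{align*}
\inn{\nabla_if(\x^l)}{\z_i-\x_i^l}
&\le2[f(\y,\x^l_{-i})-f(\x^l)]\\
&\le f(\z_i,\bar\x_{-i})-f(\x_i^l,\bar\x_{-i})+2\rho\sqrt{E_l}.
\end{align*}
That is, $\phi(\z_i)\le\bar F(\z_i)-\bar F(\x_i^l)+2\rho\sqrt{E_l}$. By
\eqref{eq:freeze}, each earlier update $l'$ of block $i$ in the window lowers
$\bar F$ by at most $\epsilon_{l'}+\rho\sqrt{J^{l'}}$. Hence
$\bar F(\bar\x_i)-\bar F(\x_i^l)+\epsilon_l\le\epsilon+\rho^2\le\frac32\rho^2$.
Substituting both bounds into \eqref{eq:one} gives
\[E_{l+1}\le E_l-\alpha L_i\big(\gamma_i-2\rho\sqrt{E_l}-\tfrac32\rho^2\big),
\qquad\alpha L_i\ge\tfrac12.\]

Let $\nu=\gamma_i-2\rho\sqrt{E_j}-\frac32\rho^2$. If $\nu>0$, then by induction
each update of block $i$ lowers $E_l$ by at least $\nu/2$. There are at least
$m$ such updates, so $\nu\le2E_j/m$. This bound is trivial if $\nu\le0$.
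Therefore
\[\gamma_i\le\frac{3E_j}m+\Big(m+\frac32\Big)\rho^2
\le\frac{3n^{-m}D_i(\x_i^*,\bar\x_i)}m+5Bm^2\epsilon.\]
Theorem~\ref{thm:local} now yields
\[F(\x^j)-F^*\le\frac{(\ee+3)R}m+5Bm^2n^{m+1}[F(\x^j)-F(\x^{j+Bm})].\]
The last brackets sum over $j<k$ to at most $BmR$, and averaging completes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
\emph{Step 1: the assumptions.} The function $\Phi$ is convex and positively
homogeneous, with $\partial_i\Phi(\y)=\log(y_i/\sum_jy_j)$ and
$\partial_{ii}\Phi(\y)\le1/y_i$. Write \eqref{eq:fE} as $f=\min_\bq f_\bq$.
Since $f_\bq(\x)$ is jointly convex in $(\x,\bq)$, the function $f$ is convex.
At each point, $f$ is touched from above by the smooth function $f_\bq$ with
$\bq$ a minimizer. So $f$ is differentiable there, and
\[\partial_{a_i}f=\log\frac{y_i}{\sum_jy_j}+\frac14,\qquad
\partial_{c_i}f=\sqrt\sigma\Big(p_i-\frac23\Big).\]
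Here $\y=\ba+\sigma\bq$, and $(p_j)$ is the probability vector proportional to
$\exp(c_j/\sqrt\sigma-Kq_j)$.

The Hessian of $f_\bq$ in block $i$ is diagonal, with entries at most $1/a_i$
and $1/4\le1/c_i$. Thus $h_i-f=\max_\bq(h_i-f_\bq)$ is convex in block $i$, and
we may take $L_i=1$.

On the box, $D_H=\bigo{n\log(1/\tau)}=\bigo{n\log k}$. Also
$-(2n+1)\log n\le\Phi(\y)\le0$, and the other terms of $f_\bq$ have bounded
partial derivatives in $\x$. So $f$ varies by $\bigo{n\log n}$ on the box, and
$R=\bigo{n\log k}$ is admissible.

\emph{Step 2: if $\ba=\tau\one$ and $p_i\ge2/3$, then $\partial_{a_i}f>0$.}
By the optimality of $\bq$, the quantity $\log y_j-Kp_j$ is minimal at every $j$
with $q_j>0$. For such $j\ne i$ we have $p_j\le1/3$, and so
$y_j\le\ee^{-K/3}y_i=y_i/(4n)$. If $q_j=0$, then $y_j=\tau\le y_i$. Hence $y_i$
is the largest entry of $\y$, and $y_i\ge\sigma/n=4n\tau$. It follows that
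$y_j\le y_i/(4n)$ for all $j\ne i$. Therefore
$\partial_{a_i}f\ge\frac14-\log\frac54>0$.

\emph{Step 3: the iterates.} We show by induction that $\ba^j=\tau\one$ and
$\max_lc_l^j\le1+j/(2k)$ for $j\le k$. Suppose that block $i$ is selected at
iteration $j<k$. Let $\hat c$ be any minimizer of $F$ in the single coordinate
$c_i$. Whenever $c_i\ge\max_lc_l^j+2K\sqrt\sigma$, we have $p_l\le\ee^{-K}p_i$
for all $l\ne i$, so that $p_i>2/3$ and $\partial_{c_i}f>0$. Since
$2K\sqrt\sigma=1/(2k)$, it follows that $\hat c\le1+(j+1)/(2k)<2$.

As $\hat c$ is below its upper bound, optimality gives $p_i\ge2/3$ at $\hat c$.
By Step~2, $\partial_{a_i}f>0$ there. Thus $(\tau,\hat c)$ satisfies the
optimality conditions for the whole block. By convexity and the strict
inequality, every block minimizer has $a_i=\tau$, and so has the form
$(\tau,\hat c)$. This completes the induction.

\emph{Step 4: the gap.} The function $\Phi$ is subadditive, so for every $\bq$,
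\[\Phi(\one+\sigma\bq)\le\Phi(\tau\one+\sigma\bq)-(1-\tau)n\log n.\]
Hence $f(\tau\one,\bc^k)-f(\one,\bc^k)\ge(1-\tau)n(\log n-\frac14)
\ge\frac12n\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}
\begin{proof}
Implied constants in this proof depend only on $\omega$.

\emph{Step 1: the problem.} Let $\psi$ be the even $C^1$ function with
$\psi(0)=0$ and
\[\psi''(P)=\tfrac23\ \text{ for }|P|<\tfrac12,\qquad
\psi''(P)=\tfrac43\ \text{ for }\tfrac12<|P|<2,\qquad
\psi''(P)=0\ \text{ for }|P|>2.\]
Then $\psi'(1+v)=1+\frac43v$ for $|v|\le\frac12$. Let $A=20/(1-\omega)$. Fix a
smooth odd function $q$, supported in $(-2,2)$, with $q=-A$ on
$[\frac1{100},\frac32]$. Let $Q\ge1$ bound $|q|$, $|q'|$ and $|q''|$, and put
\[\Psi(P,z)=\psi(P)+\frac{\sin(3Qz)}{3Q}\,q(P)+3Q^2z^2.\]
For $|P|<2$ we have $\Psi_{PP}\in[\frac13,\frac53]$, $|\Psi_{Pz}|\le Q$ and
$\Psi_{zz}\in[3Q^2,9Q^2]$. For $|P|>2$ we have $\Psi_{PP}=\Psi_{Pz}=0$ and
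$\Psi_{zz}=6Q^2$. Hence $\Psi$ is convex. These Hessian bounds, and those below,
hold almost everywhere, which suffices because the gradients are locally
Lipschitz.

Set $L=100Q^2$, $\kappa^2=L/20$ and $\bar\alpha=18/L$. For a constant $\eta>0$
to be chosen small in terms of $\omega$, set
\[\sigma=(\eta/k)^2,\qquad M=3(A+3)^2\log(4k)+2(A+3),\qquad
\tau=\sigma^2\ee^{-\bar\alpha M}.\]
The blocks are $(a,c)$ and $(b,d)$, each constrained to
$[\tau,2]\times[\frac12,2]$. Define
\begin{gather*}
f=s\,\Psi(P,z)-(a+b)-\kappa\sqrt\sigma\,(c+d),\\
s=\sigma+a+b,\qquad P=\frac{\kappa\sqrt\sigma\,(c-d)}s,\qquad z=\frac{a-b}s.
\end{gather*}
The first term is the perspective of $\Psi$ composed with an affine map, so $f$
is convex. It is also invariant under exchanging the blocks. Along a direction
$(\dot a,\dot c)$ in block~1, its second derivative is $1/s$ times the quadratic
form $\nabla^2\Psi$ at $(\kappa\sqrt\sigma\dot c-P\dot a,\,(1-z)\dot a)$. Since
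$|z|\le1$, $s\ge\max\{\sigma,a\}$ and $c<3$, this is at most
\[\frac2s\Big[\frac{10}3(\kappa^2\sigma\dot c^2+4\dot a^2)+36Q^2\dot a^2\Big]
\le L\Big(\frac{\dot a^2}a+\frac{\dot c^2}c\Big).\]
So Assumption~\ref{ass:basic} holds. On the box, $|f|=\bigo1$ because
$\psi(P)=\bigo{|P|}$, and $D_H=\bigo{\log(1/\tau)}$. Once $\eta$ is fixed,
Assumption~\ref{ass:R} therefore holds with $R=C\log k$.

\emph{Step 2: reduction to one variable.} Let $p=\kappa(c-d)/\sqrt\sigma$. Call
a feasible point \emph{trapped} if $a,b\le\sigma^2$ and $|p|\le1.3$. At a
trapped point, $s\Psi=\bigo\sigma$. This remains true if we replace $(a,b)$ by
$(1,1)$, and that replacement lowers the linear part of $f$ by
$2-\bigo{\sigma^2}$. So for small $\eta$, every trapped point has $F-F^*\ge1$.
It remains to show that $\x^k$ is trapped.

A Bregman step multiplies each coordinate of the block by the exponential of
$-\alpha$ times its partial derivative, and clips the result to the box. We have
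\[\partial_cf=\kappa\sqrt\sigma(\Psi_P-1),\qquad
\partial_af=\Psi-P\Psi_P+(1-z)\Psi_z-1.\]
Our initial points have $a=b=\tau$, $c=1$ and $d=1+\bigo{\sqrt\sigma}$. Since
$\Psi_P$ is bounded, $c$ and $d$ remain $1+\bigo{k\sqrt\sigma}=1+\bigo\eta$ for
$k$ iterations, and are never clipped.

At a trapped point, $P=p+\bigo\sigma$ and $z=\bigo\sigma$. Using
$0\le p\psi'(p)-\psi(p)\le\frac23p^2$, we get for small $\eta$
\begin{align}
|\partial_af-q(p)|\le3.\label{eq:ga}
\end{align}
Consider a trial step on block~1 from a trapped iterate, with
$\alpha\in[\omega/(2L),\bar\alpha]$. Put $\beta=\alpha\kappa^2$, so that
$\alpha=\bar\alpha$ means $\beta=0.9$. The ratio $a^+/a$ is bounded above and
below, so $a^+=\bigo{\sigma^2}$. The update of $c$ gives
\begin{align}
p^+=p+\beta\,(1-\psi'(p))+\bigo\eta.\label{eq:p}
\end{align}
At both ends of the step, $s\Psi=\sigma\psi(p)+\bigo{\sigma^2}$, with the
respective value of $p$. Therefore
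$D_f(\x^+,\x)=\sigma D_\psi(p^+,p)+\bigo{\sigma^2}$. In $D_{h_1}$, the
coordinate $a$ contributes $\bigo{\sigma^2}$, and $c$ contributes
$\frac12(c^+-c)^2(1+\bigo\eta)$. After division by $\sigma$, the test
\eqref{eq:test} thus reads
\begin{align}
\Gamma+\bigo\eta\le0,\qquad\text{where }\
\Gamma=D_\psi(p^+,p)-\frac{(p^+-p)^2}{2\beta}.\label{eq:Gamma}
\end{align}
The same statements hold for block~2, with $b$ and $-p$ in place of $a$ and $p$.

\emph{Step 3: the decisions of the line search.} Suppose that block~1 is
selected at a trapped iterate.

(a) Let $p=-(1+v)$ with $|v|\le0.3$. Up to errors $\bigo\eta$, the step
$\bar\alpha$ gives $p^+=1+v^+$, where
\[v^+=-0.2+0.2v,\qquad \Gamma=v^++\tfrac13v+\tfrac23v^+(v^++v).\]
This expression for $\Gamma$ is convex in $v$ and is below $-0.05$ at
$v=\pm0.3$. So for small $\eta$ the step $\bar\alpha$ is accepted, and
$p^+\in[0.73,0.87]$.

(b) Let $p=1+v$ with $|v|\le0.3$. Every trial has $\beta\in[\omega/20,0.9]$ and
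gives $p^+=1+(1-\frac43\beta)v+\bigo\eta$. Since
$|1-\frac43\beta|\le1-\omega/15$, we have $|p^+-1|\le0.3$ for small $\eta$. For
the step $\bar\alpha$,
\[\Gamma=\big(\tfrac23-\tfrac59\big)(1.2\,v)^2+\bigo\eta.\]
So this step is rejected if $|v|\ge0.13$. In particular, it is rejected directly
after an iteration of type (a).

\emph{Step 4: proof of (i).} Start from $p=-1$, and put $i_{-1}=i_{-2}=2$. By
Step~3 and its mirror image, as long as $a,b\le\sigma^2$, the iterate $\x^j$ has
$|p-1|\le0.3$ if $i_{j-1}=1$, and $|p+1|\le0.3$ if $i_{j-1}=2$. Define
\[\xi_j=\begin{cases}
0,&i_j=2,\\
-(A-3),&(i_{j-1},i_j)=(2,1),\\
\omega(A+3),&(i_{j-2},i_{j-1},i_j)=(2,1,1),\\
A+3,&(i_{j-2},i_{j-1},i_j)=(1,1,1).
\end{cases}\]
By \eqref{eq:ga} and Step~3, while the iterates are trapped, $y_j=\log(a^j/\tau)$
satisfies
\[y_0=0,\qquad y_{j+1}\le\max\{0,\,y_j+\bar\alpha\xi_j\}.\]
Define $\xi_j'$ for $b$ by exchanging the blocks. Let $\mathcal E$ be the event
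that the sums of $\xi_j$, and those of $\xi_j'$, over all subintervals of
$\{0,\dots,k-1\}$ are at most $M$. On $\mathcal E$, induction gives
$a^j,b^j\le\tau\ee^{\bar\alpha M}=\sigma^2$ for all $j\le k$. So $\x^k$ is
trapped on $\mathcal E$.

We have $|\xi_j|\le A+3$, and for $j\ge2$,
\[\E\xi_j=-\frac{A-3}4+\frac{(1+\omega)(A+3)}8\le\frac{12-(1-\omega)A}8=-1.\]
The $\xi_j$ with $j\ge2$ in one residue class modulo~3 are independent. By
Hoeffding's inequality, a sum of $N$ of them exceeds $u=(A+3)^2\log(4k)$ with
probability at most
\[\exp\Big(-\frac{(u+N)^2}{2N(A+3)^2}\Big)\le
\exp\Big(-\frac{2u}{(A+3)^2}\Big)=\frac1{16k^2}.\]
Take a union bound over two blocks, three residue classes and at most $k^2$
intervals. Since $M=3u+2(A+3)$, we get $\Pr(\mathcal E)\ge5/8$. This proves (i).

\emph{Step 5: proof of (ii).} Rule (C) has $\alpha=1/(2L)$, so $\beta=1/40$. For
$|p|<\frac12$, equation \eqref{eq:p} becomes
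$p^+=\frac{59}{60}p\pm\frac1{40}+\bigo\eta$, with the plus sign for block~1.
Without the error term, alternating updates have the periodic orbit $\mp p^*$,
where $p^*=\frac3{238}>\frac1{100}$. Start from $p=-p^*$ with block~1. Both maps
are contractions, so $p$ stays within $\bigo\eta$ of this orbit while
$a=b=\tau$. Block~1 is then always updated where $q(p)=A$, and \eqref{eq:ga}
gives $\partial_af>0$. So $a$ remains at $\tau$, and by symmetry so does $b$. By
induction, $\x^k$ is trapped.
\end{proof}

\end{document}
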